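# THE EXACT PRICE OF COMPACT REVEAL-ORDER TEACHERS FOR MONOTONE MASKED DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MAPLE trains a masked diffusion language model through an evidence lower bound (ELBO) whose distribution over reveal orders comes from a dependency graph. We determine how tight any compact annotation can make this bound for *monotone* students. These students select positions uniformly and never predict a target token worse when more of the target is visible. Among monotone students with negative log-likelihood at most $\ell$ per token, the worst-case negative ELBO per token of the best compact teacher tends, as the length $L$ grows, to exactly

$$\Phi(\ell)=\inf_{0<\lambda<1}\frac1\lambda\left(\ell+\log\frac{\pi\lambda}{\sin\pi\lambda}\right).$$

Independent per-position reveal times attain this value. No family of teachers described by $e^{o(L)}$ bits improves it, at any $\ell>0$. MAPLE's uniform-ready teacher has a strictly larger worst case at every $\ell>0$, even with the best graph. For large $\ell$, its gap is $2\log\ell+O(1)$, against the optimal $\log\ell+1+o(1)$. We deduce a sharp training guarantee that replaces realizability by a monotone comparator. We also determine how many orders of an antimatroid can always be retained by a partial order inside it, up to a factor $e^{o(L)}$. The upper bounds are existence results, and the lower bounds use students that assign zero probability to unsupported predictions.

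## 1 INTRODUCTION

A prediction can often be supported in several ways. A conclusion may follow from either of two premises, and a value may be recoverable from any sufficiently large set of equations. A masked diffusion language model (MDLM) sums its likelihood over all reveal orders, so it benefits from every such alternative. A dependency graph must choose among them, because it gives each position one set of prerequisites.

MAPLE (Anonymous, 2026) attaches a directed acyclic graph (DAG) to each training sequence and uses the induced distribution over orders in an ELBO. Its optimality theorem holds for every teacher, provided that the model class can realize the target transitions. Without realizability, the teacher matters: a good student whose bound is loose can lose to a bad student whose bound is tight. MAPLE's authors point to improved graph extractors as a way forward. One could also replace the graph by a hypergraph or a neural policy. We ask how much all such improvements together can guarantee.

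We answer this question for students that follow the prerequisite intuition. They choose positions uniformly, as the standard MDLM sampler does, and additional evidence never hurts their predictions. If such a student loses $\ell$ nats per token, some compact teacher certifies a loss of at most $\Phi(\ell)$, up to one nat per sequence. For every teacher family of subexponential description length, some such student makes this asymptotically the best possible guarantee (Theorem 1). The function $\Phi$ is the inverse of the Cramér rate function of the logistic distribution. Near zero it is asymptotic to $\pi\sqrt{2\ell/3}$, so no compact teacher gives a constant-factor guarantee.

The optimal teacher lets each position draw its reveal time independently. MAPLE instead chooses uniformly among the positions whose prerequisites are visible. With the best graph, that rule doubles the worst-case gap for large $\ell$ and multiplies it by $\Theta(\log(1/\ell))$ for small $\ell$ (Theorem 2). Sequence-specific blocks already achieve both of these rates.

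These are worst-case results about the exact ELBO and the sequential generator. They do not analyze confidence-based decoding or contradict MAPLE's measured accuracy gains.

## 2 A MONOTONE-EVIDENCE FORMULATION OF MDLMS

Fix a target $x$ with positions $\mathcal I=\{1,\dots,L\}$. For an order $\gamma=(i_0,\dots,i_{L-1})$, write $O_k=\{i_0,\dots,i_{k-1}\}$. The state $z_k=z(O_k,x)$ shows $x$ on $O_k$ and masks elsewhere. Logarithms are natural, and losses may be infinite.

### 2.1 PRELIMINARY: THE REVEAL-ORDER ELBO

A student with position selector $\kappa_\theta$ and token predictor $\pi_\theta$ assigns

$$p_\theta(x,\gamma)=\prod_k\kappa_\theta(i_k\mid z_k)\,\pi_{\theta,i_k}(x_{i_k}\mid z_k),\qquad p_\theta(x)=\sum_\gamma p_\theta(x,\gamma).$$

A *teacher* is a distribution $q$ over orders, which may depend on $x$. Its negative ELBO is

$$\mathcal L_q(x;\theta)=\mathbb E_{q}\log\frac{q(\gamma)}{p_\theta(x,\gamma)}=-\log p_\theta(x)+\mathrm{KL}\big(q\,\|\,p_\theta(\cdot\mid x)\big).\tag{1}$$

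MAPLE uses *Markov* teachers, whose next position depends on the past only through $O_k$. This restriction costs nothing. Replacing $q$ by the Markov teacher with transitions $q(i_k=i\mid O_k=O)$ preserves the law of each pair $(O_k,i_k)$, by induction on $k$. The new entropy is $\sum_kH(i_k\mid O_k)\ge H(q)$, so Equation 1 cannot increase.

### 2.2 MONOTONE STUDENTS

A *weight system* $w$ consists of functions $w_i:2^{\mathcal I\setminus\{i\}}\to[0,1]$. It is *monotone* if $w_i(O)\le w_i(O')$ whenever $O\subseteq O'$, and *Boolean* if all its values are 0 or 1. Put $W(\gamma)=\prod_kw_{i_k}(O_k)$. In a Boolean system, an order is *valid* if $W(\gamma)=1$.

**Definition 1** (Monotone student)**.** A student is monotone at $x$ if its selector is uniform on the masked positions and one of the following holds for a monotone system $w$ and all $i\notin O$.

*(i) Absolute form.* $\pi_{\theta,i}(x_i\mid z(O,x))=w_i(O)$.

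*(ii) Relative form.* $\pi_{\theta,i}(x_i\mid z(O,x))=p_{\rm data}(x_i\mid x_O)\,w_i(O)$.

The relative form describes a student that discounts the true conditional by a reliability factor. The true conditional need not be monotone, and the Bayes predictor is the case $w\equiv1$.

In both forms $p_\theta(x,\gamma)=c\,W(\gamma)/L!$, with $c=1$ or $c=p_{\rm data}(x)$ respectively. Define

$$Z=\mathbb E_{\gamma\sim\rm Unif}W(\gamma),\qquad \ell(w)=-\frac1L\log Z,\qquad F(q)=\mathrm{KL}(q\,\|\,{\rm Unif})-\mathbb E_q\log W(\gamma).\tag{2}$$

Then $-\log p_\theta(x)=-\log c+L\ell(w)$ and $\mathcal L_q=-\log c+F(q)$. The ELBO gap is therefore $F(q)-L\ell(w)$. Every weight system is realized by a student with a binary vocabulary and target $1^L$, so we work directly with Equation 2.

## 3 COMPACT TEACHERS: EXACT MINIMAX THEORY

### 3.1 TEACHER CLASSES

**Definition 2** (Teacher variants)**.**

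*(i) Compact family.* A sequence of nonempty finite sets $\mathcal Q_L$ of teachers is compact if $\log|\mathcal Q_L|\le e^{o(L)}$.

*(ii) Schedule teacher.* Each position independently draws one of $L$ slots from its own distribution. The slots are revealed in sequence, with a uniformly random order inside each.

*(iii) Uniform-ready teacher $q_{G,\varepsilon}$.* For a DAG $G$, let $R_G(O)$ be the set of masked positions whose ancestors all lie in $O$. Each step is uniform on $R_G(O)$ with probability $1-\varepsilon$, and uniform on all masked positions otherwise.

Class (iii) comprises MAPLE's hard and softened uniform-ready teachers. Compact families include all DAGs under any fixed sampling rule, and all polynomial-size networks with polynomially many bits per weight. The family is fixed first. Its member may then be chosen with full knowledge of the target and the student.

The classical endpoints give no guarantee in terms of $\ell$ alone. The empty graph has infinite loss as soon as one order has weight zero, and a chain always has $F\ge\log L!$.

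### 3.2 THE MINIMAX VALUE

For $\ell\ge0$, let

$$K(\lambda)=\log\frac{\pi\lambda}{\sin\pi\lambda}=\log\big(\Gamma(1+\lambda)\Gamma(1-\lambda)\big),\qquad\Phi(\ell)=\inf_{0<\lambda<1}\frac{\ell+K(\lambda)}\lambda.$$

As an infimum of increasing affine functions, $\Phi$ is concave and nondecreasing. The function $K$ is strictly convex, and $\ell_\lambda:=\lambda K'(\lambda)-K(\lambda)$ increases from $0$ to $\infty$. Differentiation gives $\Phi(\ell_\lambda)=K'(\lambda)=1/\lambda-\pi\cot\pi\lambda$. Expanding at the two endpoints yields

$$\Phi(\ell)\sim\pi\sqrt{2\ell/3}\quad(\ell\to0),\qquad\Phi(\ell)=\ell+\log\ell+1+o(1)\quad(\ell\to\infty).\tag{3}$$

**Theorem 1** (Exact price of a compact teacher)**.**

*(i) For every $L$ and every monotone system with $\ell(w)\le\ell$, some schedule teacher satisfies $F(q)\le L\Phi(\ell)$. There is a fixed family of $2^{O(L^2\log L)}$ schedule teachers that always contains one with $F(q)\le L\Phi(\ell)+1$.*

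*(ii) Fix $\ell,\delta>0$ and a compact family. For every sufficiently large $L$, there is a Boolean monotone system with $\ell(w)\le\ell$ such that*

$$F(q)\ge L\big(\Phi(\ell)-\delta\big)\qquad\text{for all }q\in\mathcal Q_L.$$

Table 1: Values of the minimax curve, in nats per token.

| $\lambda$ | Student's loss $\ell_\lambda$ | Best guaranteed bound $\Phi(\ell_\lambda)$ |
|---|---|---|
| $1/4$ | 0.110 | $4-\pi\approx0.858$ |
| $1/2$ | 0.548 | $2$ |
| $3/4$ | 2.153 | $4/3+\pi\approx4.475$ |

For the upper bound, we give every position a deadline. Each position can then rely on all evidence whose deadline has passed, so the positions can choose their times independently. A change of variables shows that good deadlines exist (Appendix A).

For the lower bound, we build a student that accepts many different sets of evidence at each stage. Random constraints force every compact teacher to commit to essentially one set per stage. A Dirichlet law for the stage quotas makes the cost of this commitment equal to the upper bound (Appendices B and C).

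Part (ii) also holds with strictly positive weights. Replace each zero by a sufficiently small $\xi>0$. This cannot decrease $Z$ and leaves finite values of $F$ unchanged. The finitely many remaining values tend to infinity as $\xi\to0$.

### 3.3 TRAINING WITHOUT REALIZABILITY AND OTHER CONSEQUENCES

Given a teacher $q_x$ for each sequence, MAPLE's population objective is $\mathcal J(\theta)=\mathbb E_{X\sim p_{\rm data}}\mathcal L_{q_X}(X;\theta)$. Call $\theta_0$ an *$\ell$-comparator* if it is monotone in the relative form at every $x$ in the data support and $\mathrm{KL}(p_{\rm data}\|p_{\theta_0})\le L\ell$. The other students in its class may have arbitrary predictors and selectors.

**Corollary 1** (Sharp oracle inequality)**.** *If the model class contains an $\ell$-comparator, there are Markov teachers, described by $O(L^2\log L)$ bits per sequence, for which every minimizer $\hat\theta$ of $\mathcal J$ satisfies*

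$$\mathrm{KL}(p_{\rm data}\|p_{\hat\theta})\le L\Phi(\ell)+1.$$

*Conversely, fix $\ell,\delta>0$ and a compact family of Markov teachers. For all large $L$, there are a data distribution and a finite class containing an $\ell$-comparator such that, for every teacher in the family, every minimizer has $\mathrm{KL}(p_{\rm data}\|p_{\hat\theta})\ge L(\Phi(\ell)-\delta)$.*

The nonempty sets of valid orders of Boolean monotone systems are exactly the sets of complete orders of *antimatroids* (see Berendsohn, 2025). For these systems, Theorem 1 measures how well a DAG can describe reveal behavior.

**Corollary 2** (Partial orders inside antimatroids)**.** *If an antimatroid on $L$ elements has at least $e^{-\ell L}L!$ complete orders, then some partial order has at least $e^{-\Phi(\ell)L}L!$ linear extensions, all of them orders of the antimatroid. For each $\ell>0$, no smaller constant can replace $\Phi(\ell)$ for all $L$.*

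Some assumption on the student is necessary for any length-independent guarantee.

**Proposition 1** (No guarantee without monotonicity)**.** *Fix a compact family and $C>0$. For all large $L$, some Boolean weight system, not required to be monotone, has $Z\ge1/2$ and $F(q)\ge CL$ for every $q\in\mathcal Q_L$.*

Appendix E proves these three statements.

## 4 THE UNIFORM-READY TEACHER

We now keep MAPLE's sampling rule and optimize everything else. Edges may point in either direction, and degrees are unrestricted. Define

$$\Psi(\ell)=\sup_{L}\ \sup_{\substack{w\text{ monotone}\\ \ell(w)\le\ell}}\ \inf_{G,\ 0\le\varepsilon\le1}\frac{F(q_{G,\varepsilon})}L.$$

A *block-chain* graph partitions the positions into ordered blocks, not necessarily contiguous, and joins each block completely to the next.

**Theorem 2** (Price of uniform-ready sampling)**.** *For every $\ell>0$, we have $\Psi(\ell)>\Phi(\ell)$. Moreover,*

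$$\Psi(\ell)=\Theta\big(\sqrt\ell\,\log(1/\ell)\big)\quad(\ell\to0),\qquad\Psi(\ell)=\ell+2\log\ell+O(1)\quad(\ell\to\infty).\tag{4}$$

*Block-chain graphs with $\varepsilon=0$ achieve both upper bounds. Boolean systems witness the lower bounds at all sufficiently large lengths.*

The extra loss comes from waiting. When a position has many ancestors, the last of them is revealed only after the ready set has nearly emptied. In our examples, these moments divide a typical order into blocks, whatever the graph. Appendix D gives the proof.

The comparison is simplest in terms of perplexity. For monotone students in the absolute form with large perplexity $P=e^\ell$, the best guaranteed ELBO perplexity is $(e+o(1))P\log P$. Under uniform-ready sampling it is $\Theta(P\log^2P)$.

Schedule teachers retain one-state training. Draw the slots, sort the positions, and evaluate the student's position–token loss at one uniformly chosen step. Multiplying by $L$ gives an unbiased estimate of the $\theta$-dependent part of Equation 1.

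## 5 RELATED WORK

**Variational reveal orders.** MAPLE (Anonymous, 2026) supplies the objective and the graph teachers studied here. Hong et al. (2026) introduce sequence-dependent per-position schedulers, of which our schedule teachers are a discrete version. Fox et al. (2026) learn a variational distribution over parallel orders. Turok et al. (2026) study exact likelihoods and their relation to the standard ELBO. Our contribution is the minimax value over all compact teacher families for monotone students, and the optimality of independent schedules in that setting.

**Entropy of partial orders.** The closest quantitative result is due to Kahn and Kim (1995), building on Stanley (1986). In our terms, it shows that independent reveal times have a gap of at most one nat per token when each $w_i$ is a conjunction of prerequisites. Theorem 1 shows that no constant gap extends to general monotone weights, and identifies the exact replacement. Our change of variables is a weighted, nonlinear relative of Stanley's transfer map. Berendsohn (2025), following Haeupler et al. (2025), associates to each order of an antimatroid an interval order contained in it, in order to analyze a sorting algorithm. Our deadlines extend that construction to weights, and Corollary 2 quantifies how many orders can be retained.

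**Blocks and containers.** Cardinal et al. (2010) approximate a given partial order by ordered blocks with logarithmic entropy loss. They also give a multiscale obstruction based on chromatic entropy (Alon and Orlitsky, 1996). Our large-$\ell$ example adapts their multiscale idea, and Lemma 4 extends the obstruction from blocks to uniform-ready sampling on every DAG. Our rounding to blocks follows the shared-randomness method of Li and El Gamal (2018). The lower bound in Theorem 1 combines random monotone formulas, as in Talagrand (1996), with an elementary argument in the style of hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015).

## 6 CONCLUSION

For monotone students with uniform selectors, describing reveal orders compactly has an exact worst-case price. Independent schedules pay that price, and no subexponential annotation pays less. Uniform-ready sampling pays strictly more, so better graph extraction alone cannot make it minimax optimal.

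Two questions remain open. We give no efficient procedure for finding the optimal deadlines. Our lower bounds also use zero or extremely small probabilities, and the minimax value may be smaller under a fixed probability floor.

## APPENDIX CONTENTS

A. Proof of Theorem 1(i)

B. Gate Systems and the Extremal Law

C. Proof of Theorem 1(ii)

D. Proof of Theorem 2

E. Proofs of the Corollaries and Proposition 1

## A PROOF OF THEOREM 1(i)

For a deadline vector $t\in[0,1]^L$, define

$$v_i(u)=w_i(\{j\ne i:t_j<u\}),\qquad a_i(t)=\int_0^{t_i}v_i(u)\,du,\qquad M=\max_t\prod_ia_i(t).$$

Each $a_i$ is continuous by dominated convergence, so the maximum exists. We use Euler's integral

$$\int_0^\infty\frac{\lambda y^{-\lambda}}{1+y}\,dy=e^{K(\lambda)},\qquad0<\lambda<1.\tag{5}$$

**Lemma 1** (Deadline inequality)**.** *If $Z>0$, then $Z\le M^\lambda e^{LK(\lambda)}$ for every $0<\lambda<1$.*

*Proof.* Let $\Omega$ consist of the vectors in $(0,1)^L$ with distinct coordinates and $v_i(t_i)>0$ for all $i$. It is a union of open cells, one for each order of positive weight. On $\Omega$ we have $a_i>0$, because $v_i$ equals $v_i(t_i)$ just to the left of $t_i$. Sorting independent times with density $\lambda(1-u)^{\lambda-1}$ gives a uniform order. Hence

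$$Z=\int_\Omega\prod_iv_i(t_i)\,\lambda(1-t_i)^{\lambda-1}\,dt.$$

Set $y_i=a_i(t)/(1-t_i)$. We claim that $t\mapsto y$ is injective on $\Omega$. Given $t\ne t'$, choose $i$ to minimize $\min(t_i,t_i')$ among the coordinates where they differ, and assume $t_i<t_i'$. The two vectors define the same function $v_i$ on $[0,t_i]$. Thus $a_i(t')\ge a_i(t)>0$, and so $y_i(t')>y_i(t)$.

Within a cell, $y_i$ is a smooth function of $t_i$ and the earlier times. The Jacobian is therefore triangular. Since $v_i\le1$, its diagonal entries satisfy

$$\frac{\partial y_i}{\partial t_i}=\frac{v_i(t_i)+y_i}{1-t_i}\ge\frac{v_i(t_i)(1+y_i)}{1-t_i}.$$

Using $\prod_ia_i\le M$, then changing variables, we obtain

$$ZM^{-\lambda}\le\int_\Omega\prod_i\lambda y_i^{-\lambda}\frac{v_i(t_i)}{1-t_i}\,dt\le\int_{(0,\infty)^L}\prod_i\frac{\lambda y_i^{-\lambda}}{1+y_i}\,dy=e^{LK(\lambda)}.\qquad\square$$

**The teacher.** Fix a maximizing $t$, and from now on set $v_i(u)=0$ for $u\ge t_i$. Optimizing Lemma 1 over $\lambda$ gives

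$$\sum_i-\log a_i\le L\Phi(\ell).\tag{6}$$

Let $f_i^\star=v_i/a_i$. Draw independent times $T_i$ from any densities $f_i$ that vanish where $f_i^\star$ does, and let $q$ be the law of their order. Almost surely $T_j<t_j$ for all $j$. Every $j$ with $t_j<T_i$ therefore precedes $i$, and monotonicity gives $W(\gamma)\ge\prod_iv_i(T_i)$. Data processing gives $\mathrm{KL}(q\|{\rm Unif})\le\sum_i\mathbb E\log f_i(T_i)$. Consequently,

$$F(q)\le\sum_i\big[\mathrm{KL}(f_i\|f_i^\star)-\log a_i\big].\tag{7}$$

The deadlines divide $(0,\max_jt_j)$ into at most $L$ slots, and each $f_i^\star$ is constant on every slot. Taking $f_i=f_i^\star$ thus defines a schedule teacher with $F(q)\le L\Phi(\ell)$.

**Finite description.** Replace each position's slot distribution by the empirical distribution of $L^2$ independent draws from it. The expected KL divergence to the original distribution is at most the expected $\chi^2$ divergence, which is at most $(L-1)/L^2$. Some outcome therefore adds at most 1 to Equation 7. All slot probabilities are now multiples of $L^{-2}$, and there are at most $(L^2+1)^{L^2}$ such teachers. $\square$

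## B GATE SYSTEMS AND THE EXTREMAL LAW

### B.1 GATE SYSTEMS

Fix a law $P$ on integer pairs $1\le r\le t\le n$, and write $I(P)$ for the mutual information of $r$ and $t$. We keep $P$ and $n$ fixed while $L\to\infty$.

Let $N=L-n+1$. Choose nonnegative integers $N_{rt}$ with sum $N$ and $|N_{rt}-NP(r,t)|\le1$. The positions consist of *gates* $g_1,\dots,g_{n-1}$ and *groups* $A_1,\dots,A_n$, where $|A_r|=\sum_tN_{rt}$. For $r\le k<n$, define the quota

$$b_{rk}=\sum_{t>k}N_{rt}.$$

The Boolean weights are as follows.

- A position in $A_r$ has weight 1 exactly when $g_1,\dots,g_{r-1}$ are visible.
- Gate $g_k$ has weight 1 exactly when $g_1,\dots,g_{k-1}$ are visible and, for every $r\le k$, the masked set $A_r\setminus O$ passes a test indexed by $(r,k)$.

Every test we use is inherited by subsets, so the system is monotone. The *threshold system* uses the test $|A_r\setminus O|\le b_{rk}$.

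When the gates appear in order, they divide the other positions into $n$ slots. Call such an order *nominal* if slot $t$ contains exactly $N_{rt}$ members of $A_r$ for all $r\le t$. In a nominal order, exactly $b_{rk}$ members of $A_r$ are masked when $g_k$ is revealed. By Stirling's formula, the number of nominal orders is

$$\frac{\prod_r|A_r|!\ \prod_t(\sum_rN_{rt})!}{\prod_{r,t}N_{rt}!}=L!\,\exp\big(-LI(P)+O(\log L)\big).\tag{8}$$

If at least half of them are valid, then $\ell(w)\le I(P)+o(1)$. In the threshold system all of them are valid.

### B.2 THE DIRICHLET LAW

Fix $0<\lambda<1$. Let $(R,S,1-T)$ have the Dirichlet$(\lambda,1-\lambda,\lambda)$ distribution, so that $S=T-R$. The density of $(R,T)$ is

$$e^{-K(\lambda)}\cdot\lambda r^{\lambda-1}\cdot\lambda(1-t)^{\lambda-1}\cdot(t-r)^{-\lambda},\qquad0<r<t<1.$$

The two middle factors are the marginal densities. The logarithmic moment formula for a beta variable gives

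$$\mathbb E[-\log S]=K'(\lambda)=\Phi(\ell_\lambda),\qquad I(R;T)=\lambda K'(\lambda)-K(\lambda)=\ell_\lambda.\tag{9}$$

Let $P_{\lambda,n}$ be the law of $(r,t)=(\lceil nR\rceil,\lceil nT\rceil)$, and put $\eta=n^{-\lambda}$. Data processing gives $I(P_{\lambda,n})\le\ell_\lambda$.

**Lemma 2** (Uniform load)**.** *For every slot $k$,*

$$\mathbb E\frac{\mathbf 1\{r\le k\le t\}}{S+\sqrt\eta}\le1+\sqrt\eta.$$

*Proof.* For $0<u<b<1$, direct integration gives

$$\int_0^ua^{\lambda-1}(b-a)^{-\lambda-1}\,da=\frac1{\lambda b}\Big(\frac u{b-u}\Big)^\lambda.$$

Therefore

$$\mathbb E\frac{\mathbf 1\{R\le u<T\}}S=e^{-K(\lambda)}\int_u^1\lambda\Big(\frac{u(1-b)}{b-u}\Big)^\lambda\frac{db}{b(1-b)}=1.$$

For the last equality, substitute $y=(b-u)/(u(1-b))$. Then $dy/(1+y)=db/(b(1-b))$, and Equation 5 applies.

If $r\le k\le t$, then either $R\le k/n<T$ or $t=k$. The first event contributes at most 1 to the expectation in the lemma. The second has probability $(1-\frac{k-1}n)^\lambda-(1-\frac kn)^\lambda\le\eta$, so it contributes at most $\sqrt\eta$. $\square$

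For a probability vector $\mu$ on the slots, write $\mu[r,t]=\sum_{k=r}^t\mu_k$. Lemma 2 gives $\mathbb E[(\mu[r,t]+\eta)/(S+\sqrt\eta)]\le1+2\sqrt\eta$. By Jensen's inequality,

$$\mathbb E\big[-\log(\mu[r,t]+\eta)\big]\ge\mathbb E\big[-\log(S+\sqrt\eta)\big]-\log(1+2\sqrt\eta)=:\phi_n.\tag{10}$$

This bound is uniform in $\mu$. Monotone convergence and Equation 9 give $\phi_n\to\Phi(\ell_\lambda)$ as $n\to\infty$.

## C PROOF OF THEOREM 1(ii)

**Lemma 3** (Containers)**.** *Let $\mathcal U$ be a family of subsets of a set of size at most $L$. Let $\rho\ge1$ be an integer and $m\ge1$, and suppose that $D=\bigcup_{U\in\mathcal U}U^\rho$ has at most $m^\rho$ elements. Then there are at most $\binom{L+\rho}\rho$ sets, each of size at most $m$, such that every $U\in\mathcal U$ lies in one of them.*

*Proof.* For a tuple $\tau$, let $d(\tau)$ count the members of $D$ that begin with $\tau$. Since $D$ is invariant under permuting coordinates, $d(\tau)$ depends only on the multiset of entries of $\tau$. If $\tau$ has length less than $\rho$ and $d(\tau)>0$, put

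$$C(\tau)=\{v:d(\tau v)\ge d(\tau)/m\}.$$

We have $|C(\tau)|\le m$ because $\sum_vd(\tau v)=d(\tau)$. Counting multisets, these sets and the empty set number at most $\binom{L+\rho}\rho$.

Suppose that some $U\in\mathcal U$ lies in none of them. Choose $v_1,\dots,v_\rho\in U$ successively with $v_j\notin C(v_1\cdots v_{j-1})$. Each prefix extends within $U^\rho$, so these containers are defined. Then $d(v_1\cdots v_\rho)<|D|/m^\rho\le1$, although this tuple belongs to $D$. This is a contradiction. $\square$

Choose $\lambda$ with $\ell_\lambda<\ell$ and $\Phi(\ell_\lambda)>\Phi(\ell)-\delta/4$. Then choose $n\ge2$ so large that, with $\eta=n^{-\lambda}$,

$$\phi_n-\eta\log(1+1/\eta)>\Phi(\ell)-\delta/2.\tag{11}$$

We use a gate system for $P_{\lambda,n}$.

**Random tests.** Put

$$B=4n^2\log(4|\mathcal Q_L|),\qquad\rho=\left\lceil\frac{\log B}{\log(1+\eta)}\right\rceil.$$

Compactness gives $\rho=o(L)$. For each $r\le k<n$, independently forbid each tuple in $A_r^\rho$ with probability $1/(4n^2(b_{rk}+1)^\rho)$. A masked set $U$ passes test $(r,k)$ if $U^\rho$ contains no tuple forbidden for $(r,k)$.

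A nominal order is invalid with probability at most $1/4$, by a union bound. By Markov's inequality, with probability at least $1/2$, at least half of the nominal orders are valid.

For $q\in\mathcal Q_L$, let $\mathcal U_{rk}(q)$ consist of the masked parts of $A_r$ at the moment $g_k$ is revealed, over all orders in the support of $q$. Let $D_{rk}(q)=\bigcup_{U\in\mathcal U_{rk}(q)}U^\rho$. These sets do not depend on the tests. If $F(q)<\infty$, then $D_{rk}(q)$ contains no tuple forbidden for $(r,k)$. If $|D_{rk}(q)|>B(b_{rk}+1)^\rho$ for some $(r,k)$, this has probability at most $e^{-B/(4n^2)}=1/(4|\mathcal Q_L|)$.

We can therefore fix tests for which half of the nominal orders are valid and every $q\in\mathcal Q_L$ with finite $F(q)$ satisfies

$$|D_{rk}(q)|\le\big((1+\eta)(b_{rk}+1)\big)^\rho\qquad\text{for all }r\le k<n.$$

Equation 8 gives $\ell(w)\le\ell$ for large $L$.

**Covering the support.** Fix $q\in\mathcal Q_L$ with finite $F(q)$, and apply Lemma 3 for each $(r,k)$. This covers the support of $q$ by at most $\binom{L+\rho}\rho^{n^2}=e^{o(L)}$ classes. Each class has fixed sets $C_{rk}$ that contain the masked part of $A_r$ when $g_k$ is revealed, and

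$$|C_{rk}|\le(1+\eta)(b_{rk}+1)\le b_{rk}+\eta|A_r|+2.$$

Consider one class, and set $C_{rn}=\varnothing$. For $i\in A_r$, let $r_i=r$ and let $t_i$ be the least $k\ge r$ with $i\notin C_{rk}$. Every order in the class has its gates in order and places $i$ in a slot between $r_i$ and $t_i$. Also,

$$|\{i\in A_r:t_i>k\}|\le b_{rk}+\eta|A_r|+2.\tag{12}$$

**The size of a class.** Generate a uniform order from independent uniform times, and condition on the gate times. If they are increasing, their gaps form a probability vector $\mu$. The other positions fall in their permitted slots independently. The class thus has uniform probability at most $\max_\mu\prod_i\mu[r_i,t_i]$.

Fix $\mu$ and put $f_r(t)=\log(\mu[r,t]+\eta)$. This function is nondecreasing in $t$, with total increase at most $\log(1+1/\eta)$. Summation by parts and Equation 12 give

$$\begin{aligned}\sum_{i\in A_r}f_r(t_i)&=|A_r|f_r(r)+\sum_{k=r}^{n-1}|\{i\in A_r:t_i>k\}|\,\big(f_r(k+1)-f_r(k)\big)\\&\le\sum_tN_{rt}f_r(t)+(\eta|A_r|+2)\log(1+1/\eta).\end{aligned}$$

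Sum over $r$ and apply Equations 10 and 11. Each class has uniform probability at most $\exp(-L(\Phi(\ell)-\delta/2)+O(1))$. Hence, uniformly in $q$,

$$F(q)\ge-\log{\rm Unif}(\operatorname{supp}q)\ge L\big(\Phi(\ell)-\delta/2\big)-o(L).\qquad\square$$

## D PROOF OF THEOREM 2

### D.1 UPPER BOUNDS

Take $v_i$ and $a_i$ from the teacher construction in Appendix A, and put $d_i=-\log a_i$. Equation 6 says $\sum_id_i\le L\Phi$, where $\Phi=\Phi(\ell)$. Let $U_0,U_1,\dots$ be independent uniform points of $(0,1)$.

Suppose that each position $i$ is assigned an index $J_i$ with $v_i(U_{J_i})>0$. Group positions by index, and order the blocks by their points. If $t_j<U_{J_i}$, then $U_{J_j}<t_j<U_{J_i}$, so $j$ lies in an earlier block than $i$. Position $i$ therefore has weight at least $v_i(U_{J_i})$.

For block sizes $n_j$ and any probability vector $(p_j)$, the multinomial theorem gives $L!/\prod_jn_j!\le\prod_jp_j^{-n_j}$. The block-chain teacher thus satisfies

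$$F\le\sum_i-\log\big(p_{J_i}v_i(U_{J_i})\big).\tag{13}$$

**Large loss.** Let $J_i$ maximize $v_i(U_j)/j$ over $j\ge1$, and write the maximum as $e^{-X_i}$. For $s>0$,

$$\Pr(e^{-X_i}<s)=\prod_{j\ge1}\big(1-\Pr(v_i(U_0)\ge js)\big)\le e^{-\mathbb E\lfloor v_i(U_0)/s\rfloor}\le e^{1-a_i/s}.$$

Integrating this tail gives $\mathbb E[a_ie^{X_i}]\le2$, so $\mathbb EX_i\le d_i+\log2$.

Take $p_j=j^{-1-\beta}/\zeta(1+\beta)$ for $j\ge1$. Since $\zeta(1+\beta)\le1+1/\beta$, the $i$th term of Equation 13 is at most $(1+\beta)X_i+\log(1+1/\beta)$. With $\beta=1/(\Phi+\log2)$, some outcome has

$$F/L\le\Phi+\log(\Phi+2)+2.$$

By Equation 3, this is $\ell+2\log\ell+O(1)$.

**Small loss.** Suppose $0<\Phi\le1/2$. Take $p_0=1-\Phi$ and $p_j=\Phi j^{-2}/\zeta(2)$ for $j\ge1$. Assign $i$ to index 0 if $v_i(U_0)\ge1/2$, and use the previous assignment otherwise.

We have $\mathbb E[1-v_i(U_0)]=1-a_i\le d_i$. The second case therefore has probability at most $\min(1,2d_i)$, and it is independent of $X_i$. Since $-\log v\le2(1-v)$ on $[1/2,1]$, the expected $i$th term of Equation 13 is at most

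$$2\Phi+2d_i+\min(1,2d_i)\big(\log(8/\Phi)+2d_i\big)\le2\Phi+4d_i+2d_i\log(8/\Phi).$$

Some outcome has $F/L\le6\Phi+2\Phi\log(8/\Phi)=O(\sqrt\ell\log(1/\ell))$.

### D.2 UNIFORM-READY SAMPLING PRODUCES BLOCKS

For a law $P$ as in Appendix B.1, let $H_\chi(P)$ be the least entropy of a random slot $\sigma$ that can be coupled with $(r,t)\sim P$ so that $r\le\sigma\le t$.

**Lemma 4** (Bottlenecks)**.** *In the threshold system for $P$, we have $F(q_{G,\varepsilon})\ge LH_\chi(P)-o(L)$, uniformly in $G$ and $\varepsilon$. In particular, $\Psi(\ell)\ge H_\chi(P)$ whenever $I(P)<\ell$.*

*Proof.* If $r=1$ almost surely, then $H_\chi=0$ and there is nothing to prove. Otherwise, for large $L$, some order is invalid, and $\varepsilon>0$ gives infinite loss. We may thus assume that $\varepsilon=0$ and that every linear extension of $G$ is valid. Write $q=q_{G,0}$.

*Deadlines.* For each position, some linear extension reveals exactly its ancestors before it. Hence $g_{k-1}$ is an ancestor of $g_k$, and $g_{r-1}$ is an ancestor of every member of $A_r$. Moreover, for $r\le k$, at most $b_{rk}$ members of $A_r$ are not ancestors of $g_k$.

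The ancestor sets of the gates are nested. Sort each $A_r$ by the first gate of which a position is an ancestor, putting the remaining positions last. Assign deadlines $t_i\ge r$ in this order so that exactly $N_{rt}$ members have deadline $t$. The quota bounds ensure that $i$ is an ancestor of $g_{t_i}$ whenever $t_i<n$.

*Cuts.* Put $\nu=\lceil\sqrt L\rceil$ and $\beta=(\log L)^{-1/2}$. Call a step $j\in\{0,\dots,L\}$ *narrow* if $j=0$ or $|R_G(O_j)|\le\beta L$. For $1\le k<n$, let $c_k$ be the first narrow step at which at most $\nu$ ancestors of $g_k$ are masked. Set $c_0=0$ and $c_n=L$. The cuts are nondecreasing.

We claim that, with probability $1-o(1)$ uniformly in $G$, every gate $g_k$ is still masked at step $c_k$. Give each position an independent rate-one Poisson clock, and reveal it at the first ring at which it is ready. The resulting order has law $q$.

If $g_k$ has at most $\nu$ ancestors, then $c_k=0$ and the claim holds for $k$. Otherwise, consider the moment at which exactly $\nu$ of them remain masked. Each needs another ring. The probability that all of them ring within time $\frac12\log\nu$ is $(1-\nu^{-1/2})^\nu=o(1)$.

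On the other hand, each non-narrow step lasts at most $1/(\beta L)$ in expectation. The total time spent at such steps has mean at most $1/\beta=o(\log\nu)$. By Markov's inequality, with probability $1-o(1)$ a narrow step occurs while $g_k$ is waiting for these ancestors. A union bound over the gates proves the claim.

*Blocks.* On this event, define block $k$ as $O_{c_k}\setminus O_{c_{k-1}}$, and let $n_k$ be its size. A member of $A_r$ cannot lie in a block $k<r$, because its ancestor $g_k$ is masked at step $c_k$. At most $n\nu$ positions lie in a block later than their deadline.

Move these exceptions to permitted blocks and discard the gates. The empirical law of the block given $(r,t)$ now defines a coupling allowed in $H_\chi(P)$. Its slot marginal is within $o(1)$ of $(n_k/L)_k$. By uniform continuity of entropy, $H((n_k/L)_k)\ge H_\chi(P)-o(1)$.

*Entropy.* A ready position stays ready until it is revealed. Thus $|R_G(O_j)|\le c_k-j+\beta L$ for $c_{k-1}\le j<c_k$. On the same event,

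$$\begin{aligned}-\log q(\gamma)=\sum_{j<L}\log|R_G(O_j)|&\le\sum_k\log n_k!+n\sum_{u=1}^L\log(1+\beta L/u)\\&\le\log L!-LH_\chi(P)+o(L).\end{aligned}$$

Here the sum over $u$ is at most $L\int_0^1\log(1+\beta/s)\,ds=o(L)$. Every order in the support has $q(\gamma)\ge1/L!$, so the complementary event contributes a nonnegative amount to $F(q)=\mathbb E_q\log(L!\,q(\gamma))$. This proves the first assertion. The second follows from Equation 8. $\square$

### D.3 LOWER BOUNDS

**Strict inequality.** Use $P_{\lambda,n}$ with $\sqrt\eta\le0.01$. Given a permitted slot $\sigma$, draw it from its conditional law given $(r,t)$. Let $p_k=\Pr(\sigma=k)$ and $Y=p_\sigma/(S+\sqrt\eta)$. Lemma 2 gives $\mathbb EY\le1+\sqrt\eta$, so

$$H(\sigma)\ge\mathbb E[-\log(S+\sqrt\eta)]+\mathbb E[Y-1-\log Y]-\sqrt\eta.$$

Consider the events $E_1=\{0.6\le S\le0.65\}$ and $E_2=\{S\ge0.9\}$. If $Y\in[0.9,1.1]$ somewhere on $E_1$, then some slot has mass in $[0.54,0.73]$. If this happens somewhere on $E_2$, then some slot has mass at least $0.81$. These two conclusions are incompatible, so $Y\notin[0.9,1.1]$ throughout one of the events.

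The function $y-1-\log y$ is nonnegative and exceeds $0.004$ outside $[0.9,1.1]$. Letting $n\to\infty$ in Lemma 4 gives

$$\Psi(\ell)\ge\Phi(\ell_\lambda)+0.004\min\{\Pr(E_1),\Pr(E_2)\}\qquad\text{whenever }\ell_\lambda<\ell.$$

Both probabilities are positive and continuous in $\lambda\in(0,1)$. Letting $\ell_\lambda\uparrow\ell$ proves $\Psi(\ell)>\Phi(\ell)$.

**Small loss.** Take two slots, with $P(1,1)=P(2,2)=\alpha$ and $P(1,2)=1-2\alpha$. Then

$$I(P)=(1-2\alpha)\log(1-2\alpha)-2(1-\alpha)\log(1-\alpha)=\alpha^2+O(\alpha^3).$$

Each slot must have mass at least $\alpha$, so $H_\chi(P)\ge\alpha\log(1/\alpha)$. Taking $\alpha=\sqrt\ell/2$ in Lemma 4 gives $\Psi(\ell)=\Omega(\sqrt\ell\log(1/\ell))$.

**Large loss.** Let $\omega_m=\sum_{s=1}^m1/s$. Draw $r$ uniformly from $\{1,\dots,m\}$. Independently draw a length $D\in\{1,\dots,m\}$ with $\Pr(D=s)=1/(s\omega_m)$, and set $t=r+D-1$. Then

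$$I(P)=H(t)-H(D)\le\log(2m)-\mathbb E\log D-\log\omega_m=:u_m.$$

An interval of length $s$ contains a given slot with probability at most $s/m$. Every permitted $\sigma$ therefore satisfies

$$\Pr(\sigma=k,\ D\le s)\le\frac s{m\omega_m}.$$

Let $G_k$ be the distribution function of $D$ given $\sigma=k$, so that $G_k(s)\le s/(m\omega_m\Pr(\sigma=k))$. Given $\sigma=k$, the variable $G_k(D)$ stochastically dominates a uniform variable, and hence has expected logarithm at least $-1$. Averaging over $k$ gives

$$H(\sigma)\ge\log(m\omega_m)-\mathbb E\log D-1=u_m+2\log\omega_m-1-\log2.$$

We have $\mathbb E\log D=\frac12\log m+O(1)$, so $u_m\to\infty$ and $\omega_m\sim2u_m$. Both $\mathbb E\log D$ and $\omega_m$ increase with $m$, so $u_{m+1}-u_m\le1/m$. Choose the largest $m$ with $u_m<\ell$. Lemma 4 yields

$$\Psi(\ell)\ge\ell+2\log\ell+\log2-1-o(1).\qquad\square$$

## E PROOFS OF THE COROLLARIES AND PROPOSITION 1

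**Corollary 1.** Let $w^x$ be the comparator's weight system at $x$. Then $L\,\mathbb E\ell(w^X)=\mathrm{KL}(p_{\rm data}\|p_{\theta_0})\le L\ell$. Apply Theorem 1(i) at each $x$, and make the teacher Markov as in Section 2.1. Equation 1, minimality and concavity give

$$\mathrm{KL}(p_{\rm data}\|p_{\hat\theta})\le\mathcal J(\hat\theta)-H(p_{\rm data})\le\mathcal J(\theta_0)-H(p_{\rm data})\le L\,\mathbb E\Phi(\ell(w^X))+1\le L\Phi(\ell)+1.$$

For the converse, we may assume $\delta<\Phi(\ell)$. Let the data be the point mass at $1^L$. Let $\theta_0$ realize the system from Theorem 1(ii) with slack $\delta/2$. For each $q\in\mathcal Q_L$, add a student $\theta_q$ that selects positions by the policy of $q$ and always emits 1 with probability $e^{-(\Phi(\ell)-\delta)}$.

Under teacher $q$, we have $\mathcal J(\theta_q)=L(\Phi(\ell)-\delta)<\mathcal J(\theta_0)$. Every minimizer is therefore one of the added students. Each of them has divergence exactly $L(\Phi(\ell)-\delta)$ from the data. $\square$

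**Corollary 2.** Apply Appendix A to the Boolean system of the antimatroid. Each $v_i$ is then the indicator of a nonempty interval $(r_i,t_i)$, up to endpoints. Draw an edge $j\to i$ when $t_j\le r_i$. Deadlines increase along edges, so the graph is acyclic.

The parents of $i$ already give it weight 1, so every linear extension is valid. Independent uniform times that all fall in their intervals produce a linear extension. This happens with probability $\prod_ia_i\ge e^{-L\Phi(\ell)}$.

For optimality, apply Theorem 1(ii) to the uniform distributions on the linear extensions of all DAGs. There are at most $2^{L^2}$ of them. $\square$

**Proposition 1.** Independently forbid each proper subset of $\mathcal I$ with probability $1/(4L)$. Set $w_i(O)=0$ if $O$ is forbidden, and $w_i(O)=1$ otherwise. Each order is invalid with probability at most $1/4$, so $Z\ge1/2$ with probability at least $1/2$.

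Put $B=4L\log(4|\mathcal Q_L|)=e^{o(L)}$. A teacher whose support visits more than $B$ proper subsets has finite loss with probability at most $1/(4|\mathcal Q_L|)$. We can thus fix a system with $Z\ge1/2$ in which every teacher of finite loss visits at most $B$ such sets.

Fix an integer $n$ with $\log n>C$, and divide the steps into $n$ nearly equal runs. An order is determined by its revealed sets at the starts of the runs and by its order within each run. A teacher of finite loss therefore has at most $B^n(\lceil L/n\rceil!)^n$ orders in its support. Hence $F(q)\ge L\log n-o(L)\ge CL$ for large $L$. $\square$
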